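# Classes Make Invariant Risk Minimization Convex: Subspace Recovery at the Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant Risk Minimization (IRM) assumes only that the best predictor on the invariant features is shared by all environments, but its objective is non-convex. Invariant-feature Subspace Recovery (ISR; Wang et al., 2023) is efficient and needs fewer environments when there are more classes, but it requires the distribution of the invariant features to stay fixed. We show that with $k\ge2$ outputs, the generality of IRM and the efficiency of ISR can be had together, and we determine how many environments this takes.

First, we give **ISR-Sym**, which solves linear IRM on $d$ features exactly from $\lceil 2d/(k-1)\rceil$ generic environments, using one null-space computation and least squares. The invariant features may shift, and the spurious features may depend on them and on the label in any way. Next, we give a convex penalized version with polynomial sample complexity in a smoothed model, and we extend the guarantee to fixed non-linear feature extractors. Finally, we show that $2d/(k-1)$ is a sharp computational threshold. With $O(d^\gamma)$ fewer environments, for any fixed $\gamma>0$, the problem is NP-hard even for generic feature–label correlations. With a factor $1-\epsilon$ fewer, polynomials of degree linear in $d$ fail on random Gaussian instances whose invariant predictor is unique. With a single output, low-degree polynomials fail up to nearly $d^2$ environments.

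## 1 Introduction

A domain generalization algorithm sees data from $E$ training environments and must predict well in new ones. IRM (Arjovsky et al., 2019) looks for features on which one predictor is optimal in every environment. Its data model is very permissive. The distribution of the invariant features, the label noise and the mechanism behind the spurious features may all change. The cost is computational: even for linear predictors, the constraint is a system of quadratic equations.

Wang et al. (2023) avoid this difficulty in the narrower model of Rosenfeld et al. (2021), where the invariant features have the same distribution everywhere. There, any direction in which a class mean moves is spurious and can be projected out. They ask whether classes can substitute for environments, and show that $\lceil d_s/k\rceil+1$ environments suffice for $k$ classes and $d_s$ spurious dimensions. Once the invariant features shift, however, the class means move in every direction and this method no longer applies. This leaves the following question.

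> *Under the assumption of IRM alone, how many environments does an efficient learner need, and how does the answer depend on the number of classes?*

| Method | Invariant features may shift | Outcome | Environments | Reference |
|---|---|---|---|---|
| ISR-Multiclass | no | exact recovery | $\lceil d_s/k\rceil+1$ | Wang et al. (2023) |
| **ISR-Sym** | yes | exact recovery | $\lceil 2d/(k-1)\rceil$ | Thm. 1 |
| any algorithm | yes | NP-hard | up to $2(d-d^\gamma)/(k-1)$ | Thm. 4 |
| degree $cd$ polynomials | yes | fail on random instances | up to $(1-\epsilon)2d/(k-1)$ | Thm. 5 |
| degree $D$ polynomials, $k=1$ | yes | fail on random instances | up to $cd^2/D-D$ | Thm. 5 |

*Table 1: Summary of results. The lower bounds are for fixed $k$.*

Our starting point is that some of the IRM equations are linear. If $f$ is an invariant predictor of a vector label $y$, then $\mathbb E_e[f(x)y^\top]=\mathbb E_e[f(x)f(x)^\top]$ in every environment. The right side is symmetric, so

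$$\mathbb E_e[f_i(x)\,y_j]=\mathbb E_e[f_j(x)\,y_i]\qquad\text{for all } i<j. \tag{1}$$

For a scalar label, (1) says nothing. For $k$ outputs, each environment gives $\binom k2$ linear equations in $kd$ unknowns, so the equations grow faster in $k$ than the unknowns do.

We prove two things about this relaxation. It is exact as soon as the equations are as numerous as the unknowns, which happens at $E=2d/(k-1)$. In particular, three generic environments suffice when there are $k\ge 2d/3+1$ linearly independent invariant predictions. Below that point, the quadratic equations that (1) discards cannot be exploited efficiently in general, although they determine the answer well before the threshold.

## 2 Related Work

**Subspace Recovery.** The closest work is Wang et al. (2023), whose design we follow: recover a subspace from moments, then run empirical risk minimization (ERM) in it. Feature matching (Chen et al., 2022) and the label-conditioned constraints of Huh and Baidya (2022) also match feature moments *across* environments. Equation (1) compares moments *within* one environment, which is why it tolerates shifts of the invariant features.

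**Invariant Risk Minimization.** Arjovsky et al. (2019), Rosenfeld et al. (2021) and Wald et al. (2021) prove that the solutions of non-convex invariance or calibration constraints are correct once there are linearly many environments. They do not give an efficient way to find these solutions.

Efficient methods are known under additive interventions (Rothenhäusler et al., 2019; Z. Wang et al., 2024). If the noise has mean zero, one can also use the environment as an instrument and solve $\mathbb E_e[y-f(x)]=0$, as in anchor regression (Rothenhäusler et al., 2021). This needs $d$ environments with linearly independent feature means whatever $k$ is, and it gives nothing for centered data.

**Computational Limits.** Gu et al. (2025) show that finding an invariant subset of coordinates is NP-hard for a scalar label and two environments. Zhou et al. (2026) derive hardness for a one-dimensional invariant subspace from a sparse-recovery hypothesis. To our knowledge, no earlier work locates the number of environments at which IRM becomes tractable.

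**Techniques.** The identity $\mathbb E[fy^\top]=\mathbb E[ff^\top]$ for calibrated classifiers appears in work on label shift (Garg et al., 2020). The linear map in (1) is a Koszul flattening, a tool from tensor rank (Strassen, 1983; Landsberg and Ottaviani, 2013). Király and Larsen (2013) use dimension counts like ours for stationary subspace analysis. Theorem 5 uses the low-degree method (Hopkins, 2018; Kunisky et al., 2019) and adapts the calculation for negatively spiked Gaussians of Bandeira et al. (2020, 2021). Its scalar case parallels the threshold for random quadratic systems of Hsieh and Kothari (2022).

## 3 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, also for tuples of matrices. Put $\operatorname{sym}M=(M+M^\top)/2$ and $\operatorname{skew}M=(M-M^\top)/2$. Let $\Lambda$ be the space of skew-symmetric $k\times k$ matrices. Except in Section 4.2, each environment has infinite data.

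### 3.1 Data Model

The input is $x=Rz=Az_c+Bz_e\in\mathbb R^d$, where $R=[A,B]$ is invertible and unknown. The invariant features are $z_c\in\mathbb R^{d_c}$ and the spurious features are $z_e\in\mathbb R^{d_s}$. Thus $z_c=\Phi^*x$ for $\Phi^*=[I,0]R^{-1}$. The label is $y\in\mathbb R^k$. Environment $e$ supplies

$$\Sigma_e=\mathbb E_e[xx^\top],\qquad C_e=\mathbb E_e[xy^\top],$$

and $\Sigma,C$ denote the averages over $e$.

**Assumption 1.** There is a nonzero $\Gamma\in\mathbb R^{k\times d_c}$ such that, for every $e$, the matrix $S_e:=\Phi^*\Sigma_e\Phi^{*\top}$ is positive definite and

$$R^{-1}C_e=\begin{bmatrix}S_e\Gamma^\top\\ G_e\end{bmatrix}\quad\text{for some } G_e\in\mathbb R^{d_s\times k}.$$

This says only that the least-squares coefficient of $y$ on $z_c$ is $\Gamma$ in every environment. The matrix $G_e$ records the spurious correlations. Three settings are covered.

- **Regression.** Here $y=\Gamma z_c+\varepsilon$ with $\mathbb E_e[z_c\varepsilon^\top]=0$, and the law of $(z_c,\varepsilon,z_e)$ is otherwise arbitrary in each environment. This contains the model of Theorem 9 of Arjovsky et al. (2019), with $k$ outputs.
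- **Classification with one-hot labels.** The assumption holds if the law of $(z_c,y)$ is fixed, as in Wang et al. (2023). It also holds if the law of $z_c$ shifts while the class probabilities stay equal to $\Gamma z_c$ (Section 4.3).
- **Gaussian classification with logistic loss.** Take classes $0,\dots,k$ with $z_c\mid y=j\sim\mathcal N(\mu_{je},S_e)$. Means, covariances and priors may all change, provided the log-odds slopes $S_e^{-1}(\mu_{je}-\mu_{0e})$ do not. These slopes form the rows of $\Gamma$. In this setting, let $C_e$ have columns $\mathbb E_e[x\mid y=j]-\mathbb E_e[x\mid y=0]$, and let $\Sigma_e=\operatorname{Cov}_e(x\mid y=0)$.

### 3.2 Optimal Invariant Predictors and IRM

The *optimal invariant predictor* is $x\mapsto W^{*\top}x=\Gamma z_c$, where $W^*=\Phi^{*\top}\Gamma^\top$. Assumption 1 gives

$$\Phi^*(\Sigma_eW^*-C_e)=0\qquad\text{for all }e. \tag{2}$$

Linear IRM with squared loss minimizes the pooled risk over predictors $W=\Phi^\top\beta$ for which $\beta$ is optimal on $\Phi x$ in every environment. These predictors are exactly the solutions of

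$$W^\top\Sigma_eW=W^\top C_e\qquad\text{for all }e. \tag{3}$$

Indeed, multiplying the normal equations $\Phi(\Sigma_eW-C_e)=0$ by $\beta^\top$ gives (3). Conversely, a solution of (3) is obtained from $\Phi=W^\top$ and $\beta=I$. This is the vector form of Theorem 4 of Arjovsky et al. (2019). We call the solutions of (3) *invariant predictors*.

## 4 Invariant-Feature Subspace Recovery from Symmetry

Throughout this section $k\ge2$.

### 4.1 ISR-Sym

Define the linear map

$$\mathcal L:\mathbb R^{d\times k}\to\Lambda^E,\qquad \mathcal LW=\big(\operatorname{skew}(W^\top C_e)\big)_{e=1}^E .$$

By (3), every invariant predictor lies in $\mathcal K:=\ker\mathcal L$.

> **Algorithm 1: ISR-Sym**
>
> **Input:** the moments $(\Sigma_e,C_e)$ of the training environments.
>
> **I.** Form the $E\binom k2\times kd$ matrix of $\mathcal L$.
>
> **II.** Compute a basis $W_1,\dots,W_m$ of its null space $\mathcal K$.
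>
> **III.** Let the rows of $P'$ be a basis of the column space of $[W_1|\cdots|W_m]$.
>
> **IV.** Run least squares on $P'x$, and return $W=P'^\top(P'\Sigma P'^\top)^{-1}P'C$.

**Global Convergence Guarantee.** Every step is linear algebra. The algorithm does not need to know $d_c$ or $d_s$.

**Geometric Interpretation.** The $k^2$ quadrics that one environment contributes to (3) meet inside $\binom k2$ hyperplanes, and ISR-Sym keeps only the hyperplanes. For one-hot labels, (1) says that the probability mass the classifier sends from class $j$ to class $i$ equals the mass it sends from $i$ to $j$. The columns of $C_e$ are then the class means weighted by the class priors, so Steps I–III use essentially the same statistics as ISR-Multiclass.

**Environment Complexity.** The equations of one environment are strongly dependent, and a low-rank $W$ satisfies many of them automatically. The next theorem shows that counting equations nevertheless gives the right answer. The proof is in Appendix A.1.

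**Theorem 1 (ISR-Sym).** *Fix $R$ and $\Gamma$. Suppose Assumption 1 and one of the following conditions hold.*

*(a) (Generic environments.) $\operatorname{rank}\Gamma=k$, the tuple $(C_e)_e$ has a density on $\mathcal C^E$, where $\mathcal C=\{C':W^{*\top}C'\text{ is symmetric}\}$, and*
$$E\ge \frac{2d}{k-1}.$$

*(b) (Arbitrary invariant features.) The $S_e$ are arbitrary, $(G_e)_e$ has a density given $(S_e)_e$, and*
$$E\ge\max\Big\{\frac{2d}{k-1},\ \frac d{k-1}+d_c+1\Big\}.$$

*(c) (Fixed invariant features.) All $S_e$ equal one fixed matrix, $(G_e)_e$ has a density, and $E\ge 2d_s/(k-1)+2$.*

*Then almost surely every $W\in\mathcal K$ has $B^\top W=0$. Algorithm 1 returns $W^*$, and $W^*$ is the unique global optimum of IRM. In case (a), moreover, $\mathcal K=\mathbb RW^*$.*

The density condition in (a) holds whenever $(S_e,G_e)_e$ has a joint density. The bound in (b) equals $2d/(k-1)$ once $d\ge(k-1)(d_c+1)$. No case places any condition on the second moments that involve $z_e$, other than $G_e$.

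### 4.2 Finite Samples

With $n$ samples per environment, we replace the null space by a penalty. Using hats for empirical moments, let

$$\widehat W=\arg\min_W\ \operatorname{tr}(W^\top\widehat\Sigma W)-2\operatorname{tr}(W^\top\widehat C)+\lambda\|\widehat{\mathcal L}W\|^2. \tag{4}$$

Like IRMv1, this is a risk plus an invariance penalty, but it is a convex quadratic.

**Theorem 2 (Finite samples).** *Fix $k\ge2$ and $\epsilon\in(0,1]$. Let Assumption 1 hold with*
$$E\ge(1+\epsilon)\,\frac{2(d_s+kd_c+k^2)}{k-1}.$$
*Fix $\Gamma$ and the $S_e$ arbitrarily. Let $G_e=\bar G_e+\tau Z_e$, where $\|\bar G_e\|\le1$, $\tau\in(0,1]$, and the $Z_e$ have independent standard Gaussian entries. With probability at least $1-2e^{-d}$,*

$$\|\mathcal LW\|\ge\sigma\|B^\top W\|\quad\text{for all }W,\qquad\text{where }\sigma=\Big(\frac{\tau}{Ed}\Big)^{c(k,\epsilon)}. \tag{5}$$

*Suppose (5) holds, and let $K\ge2$ bound $\|R^{-1}\|$, $\|\Sigma^{-1}\|$ and every $\mathbb E_e(\|x\|^4+\|y\|^4)$. Then $n=\operatorname{poly}(E,K,1/\sigma,1/\alpha,1/\delta)$ and $\lambda=\sqrt{n\delta/(2EK)}$ give $\|\widehat W-W^*\|\le\alpha$ with probability at least $1-\delta$.*

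When $d_c=o(d)$, polynomially many samples therefore suffice within any fixed factor $1+\epsilon$ of the threshold. The proof is in Appendix A.2.

### 4.3 Post-Processing Non-Linear Features

Wang et al. (2023) apply ISR to the features of trained networks, where their data model need not hold. For ISR-Sym, it is enough that the features can express the invariant class probabilities.

Let $c$ and $s$ be invariant and spurious latent variables, with values in separable metric spaces. Let $x=F(c,s)\in\mathbb R^d$ be the composition of an unknown mixing map and a fixed feature extractor. Assume that $F$ is bounded and continuous, with linearly independent coordinate functions. It need not be injective.

In environment $e$, draw $c$ from any law of full support. Draw a one-hot label with probabilities $p_j(c)>0$ that do not depend on $e$. Then draw $s$ from any kernel given $(c,y)$.

**Proposition 3 (Non-linear features).** *Suppose $p(c)=W^{*\top}F(c,s)$ for some $W^*$ and all $(c,s)$. Let $z_c$ be a basis of the linear functions of $x$ that do not depend on $s$, and complete it to a basis with $z_e$. Then Assumption 1 holds. The values of $G_e$ attainable by varying the kernel form a convex set with non-empty interior. Hence, with $E$ as in Theorem 1(b), ISR-Sym returns the invariant posterior $p$ for almost all attainable spurious correlations.*

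A continuous label with an invariant conditional law can be treated in the same way, by cutting its range into $k$ slices. The proof is in Appendix A.3.

## 5 Computational Lower Bounds

Both lower bounds have $d_c=\operatorname{rank}\Gamma=k$ and are stated for the input $(\Sigma_e,C_e)_e$. Any such input with $\Sigma_e\succ0$ is realized by centered Gaussian regression, with $\operatorname{Cov}(y)$ a large enough multiple of $I$. It is also realized by Gaussian classification with $k+1$ equally likely classes. In both cases the data carry no information beyond these moments.

### 5.1 NP-Hardness for Generic Correlations

Above the threshold, Theorem 1(a) needs only that the $C_e$ avoid a closed nowhere dense subset of their feasible values. Below it, no condition of this kind helps, because there is an open set in which every choice of the $C_e$ is hard.

We reduce from positive 1-in-3-SAT, which is NP-complete (Schaefer, 1978). The input is a list of triples of Boolean variables, and the task is to make exactly one variable in each triple true.

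**Theorem 4 (NP-hardness).** *Fix $k\ge2$ and $\gamma\in(0,1)$. Let $d$ be large, and let $E$ be even with*
$$d^\gamma\le E\le\frac{2(d-d^\gamma)}{k-1}.$$
*There is an explicit ball $\mathcal B\subset(\mathbb R^{d\times k})^E$ of radius $d^{-20}$ with the following property. From any rational $(C_e)_e\in\mathcal B$ and any formula on at most $d^{\gamma/4}$ variables, one can compute in polynomial time matrices $\Sigma_e\succ0$ such that:*

*(i) If the formula is satisfiable, then Assumption 1 holds with $d_c=\operatorname{rank}\Gamma=k$ and $\|W^*\|\ge1$.*

*(ii) Any $W$ with $\|W\|\ge1/d$ and $\max_e\|W^\top(\Sigma_eW-C_e)\|\le d^{-10}$ can be rounded in polynomial time to a satisfying assignment.*

It is therefore NP-hard to find any non-negligible invariant predictor to inverse-polynomial accuracy. The proof is in Appendix A.4.

### 5.2 Random Instances

Theorem 4 chooses the $\Sigma_e$ adversarially. The same threshold appears when everything is random. Put

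$$\rho=d^{-1/4},\quad a=d^{-1/2},\quad b=\sqrt{1-a^2},\quad \Theta=\operatorname{diag}\big(\rho I_k,\sqrt{1-\rho^2}\,I_{d-k}\big),$$

and let $U_0$ consist of the first $k$ columns of $I_d$. The moments are

$$C_e=U_0+\frac ad\,\Theta Z_e,\qquad \Sigma_e=I+\frac{2b}d\,\Theta H_e\Theta, \tag{6}$$

where $(Z_e,H_e)\in\mathbb R^{d\times k}\times\mathrm{Sym}_d$. This space carries the Frobenius inner product. We compare two distributions.

- Under the *null distribution* $\mathbb Q$, the pairs $(Z_e,H_e)$ are independent standard Gaussians.
- Under the *planted distribution* $\mathbb P$, first draw a uniform orthonormal $k$-frame $U$ orthogonal to $U_0$, and set $W^*=(U_0+U)/2$. Then draw the pairs as independent standard Gaussians on the linear subspace where $W^*$ satisfies (3).

For $E\le d^2$, with probability $1-e^{-\Omega(d)}$ the moments (6) define Gaussian environments with $\operatorname{Cov}(y)=2I$. Under $\mathbb P$, the invariant predictor then explains about a quarter of the label variance. Define

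$$\mathrm{Adv}_D=\sup_{\deg f\le D}\frac{\mathbb E_{\mathbb P}f}{(\mathbb E_{\mathbb Q}f^2)^{1/2}},$$

where $f$ ranges over nonzero polynomials in the moments. If $\mathrm{Adv}_D$ is bounded, then the means of such an $f$ under $\mathbb P$ and $\mathbb Q$ differ by only a bounded number of null standard deviations.

**Theorem 5 (Low-degree threshold).** *Fix $k\ge1$ and $\epsilon\in(0,1)$. There are constants $c,c'>0$ such that the following hold for large $d$.*

*(i) If $k\ge2$, $E\le(1-\epsilon)\,2d/(k-1)$ and $D\le cd$, then $\mathrm{Adv}_D\le c'$.*

*(ii) If $k=1$ and $(E+D)D\le cd^2$, then $\mathrm{Adv}_D\le c'$.*

*(iii) If $E\ge d/k+7$, then almost surely $W^*$ is the only nonzero invariant predictor under $\mathbb P$, and there is none under $\mathbb Q$.*

Part (iii) is a routine parameter count, included to show that the obstacle is computational. In its range, any algorithm that finds $W^*$ distinguishes $\mathbb P$ from $\mathbb Q$. On the other side, $\mathbb P$ given $W^*$ meets the density condition of Theorem 1(a), so ISR-Sym succeeds on this same distribution at $E=\lceil2d/(k-1)\rceil$. The proof is in Appendix A.5.

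## 6 Conclusion

Under the assumption of IRM alone, classes substitute for environments and also remove the non-convexity. For generic environments the computational threshold is $2d/(k-1)$, and linear algebra attains it.

The results have limits. Theorem 5 is unconditional for low-degree polynomials, but is only evidence about other algorithms on random instances. Sub-models with more structure, such as fixed covariances or one-hot labels, can have a smaller threshold. The sample exponent in Theorem 2 grows with $k/\epsilon$, and we report no experiments. The logistic loss with non-Gaussian invariant features remains open.

## Appendix A. Proofs

We use the following standard *dimension count*. Let $\mathcal X$ be a finite-dimensional real vector space. Let $(\mathcal Z_w)_{w\in\mathcal W}$ be a semialgebraic family of affine subspaces of $\mathcal X$, each empty or of codimension greater than $\dim\mathcal W$. Then $\bigcup_w\mathcal Z_w$ has measure zero. Indeed, the set of pairs $(w,\zeta)$ with $\zeta\in\mathcal Z_w$ has dimension less than $\dim\mathcal X$, and projection does not raise dimension (Bochnak et al., 1998).

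We also use that the $m\times k$ matrices of rank $j$ form a set of dimension $j(m+k-j)$.

### A.1 Proof of Theorem 1

For $G_1,\dots,G_E\in\mathbb R^{m\times k}$, write $\mathcal GX=(\operatorname{skew}(X^\top G_e))_e$.

**Lemma 6.** *Let $p\ge0$, and let $\mathcal T\subset\Lambda^E$ be a subspace of dimension at most $kp$. Suppose*
$$E\ge\max\Big\{\frac{2(m+p)}{k-1},\ \frac{m+p}{k-1}+p+1\Big\}.$$
*Then for almost all $(G_e)_e$, no $X\ne0$ has $\mathcal GX\in\mathcal T$.*

*Proof.* Fix a rank $j\ge1$. The pairs $(X,t)$ with $\|X\|=1$, $\operatorname{rank}X=j$ and $t\in\mathcal T$ form a set of dimension at most $j(m+k-j)-1+kp$.

The image of $G\mapsto\operatorname{skew}(X^\top G)$ consists of the skew forms that vanish on $\ker X\times\ker X$. Its dimension is $\binom k2-\binom{k-j}2=j(2k-j-1)/2$. So $\{(G_e)_e:\mathcal GX=t\}$ is empty or has codimension $Ej(2k-j-1)/2$.

By the dimension count, it suffices that
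$$g(j):=\tfrac E2(2k-j-1)-(m+k-j)-\frac{kp}{j}\ge0 .$$
The function $g$ is concave on $[1,k]$. Its endpoint values are
$$g(1)=(k-1)(E-p-1)-(m+p),\qquad g(k)=\tfrac E2(k-1)-(m+p),$$
and both are non-negative by hypothesis. ∎

The next lemma is essentially due to Taussky and Zassenhaus (1959).

**Lemma 7.** *For $M\in\mathbb R^{u\times u}$, let $o(M)$ be the dimension of its similarity class. The map $\Psi(X)=MX-XM^\top$ has rank $o(M)/2$ on skew matrices. If $M$ is not scalar, this rank is at least $u-1$.*

*Proof.* Choose an invertible $P$ with $M^\top P=PM$. Then $\Psi(X)P=M(XP)-(XP)M$, so $\Psi$ has rank $o(M)$ on all matrices.

The map $\Psi$ sends symmetric matrices to skew ones and skew matrices to symmetric ones. Its adjoint $\Psi^*(X)=M^\top X-XM$ satisfies $\Psi^*(PXP^\top)=P\Psi(X)P^\top$. Hence
$$\operatorname{rank}\Psi|_{\rm skew}=\operatorname{rank}\Psi^*|_{\rm sym}=\operatorname{rank}\Psi|_{\rm sym},$$
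and each of these equals $o(M)/2$.

If $M$ is not scalar, pick $v$ with $Mv\notin\mathbb Rv$. The quadratic form of $\Psi(vw^\top-wv^\top)$ is
$$\xi\mapsto2\langle Mv,\xi\rangle\langle w,\xi\rangle-2\langle v,\xi\rangle\langle Mw,\xi\rangle .$$
By unique factorization, it vanishes only if $w\in\mathbb Rv$. So the rank is at least $u-1$. ∎

**Case (a).** Change basis in $\mathbb R^d$ so that $W^*=[I_k;0]$, and write $W=[M;N]$ with $M\in\mathbb R^{k\times k}$. Since $d\ge k$, the hypothesis gives $E\ge3$.

*Codimension.* The matrix $W^\top C'$ is symmetric exactly when $C'\perp W\Lambda$. In particular $\mathcal C^\perp=W^*\Lambda$. So symmetry of $W^\top C'$ cuts out a subspace of $\mathcal C$ of codimension $\binom k2-\dim\mathcal A$, where
$$\mathcal A=\{\Omega\in\Lambda:W\Omega\in W^*\Lambda\}=\{\Omega\in\Lambda:N\Omega=0,\ M\Omega=\Omega M^\top\}.$$

Let $\mathcal U$ be the largest $M$-invariant subspace of $\ker N$. Put $u=\dim\mathcal U$, $j=k-u$ and $o=o(M|_{\mathcal U})$.

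The range of any $\Omega\in\mathcal A$ is $M$-invariant and lies in $\ker N$, so it lies in $\mathcal U$. Thus $\mathcal A$ is the kernel, on skew matrices, of the map of Lemma 7 for $M|_{\mathcal U}$. This gives $\dim\mathcal A=\binom u2-o/2$. The condition $\mathcal LW=0$ therefore has codimension in $\mathcal C^E$ equal to

$$E\Big[\frac{j(k-1+u)}2+\frac o2\Big]\ \ge\ j(d+u)+\frac{3o}2. \tag{7}$$

*Parameters.* Consider all $W$ with given $(u,o)$. Such a $W$ is specified by three pieces of data:

- the subspace $\mathcal U$, which takes $uj$ parameters;
- the values of $W$ on $\mathcal U^\perp$, which take $dj$ parameters;
- the map $M|_{\mathcal U}$, which takes some number $p$ of parameters.

If $o=0$, then $M|_{\mathcal U}$ is scalar and $p\le1$. If $o>0$, then $p\le o+u$, because finitely many similarity classes share a characteristic polynomial. Lemma 7 gives $u\le o/2+1$ in this case. So $p\le3o/2+1$ always.

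Both $(u,o)$ and the condition $\mathcal LW=0$ are unchanged by $W\mapsto\alpha W+\beta W^*$ with $\alpha\ne0$. For $W\notin\mathbb RW^*$ we may therefore impose $W\perp W^*$ and $\|W\|=1$, which removes two parameters. At most $j(d+u)+3o/2-1$ remain, fewer than the codimension (7). Applying the dimension count to each $(u,o)$ gives $\mathcal K=\mathbb RW^*$ almost surely.

**Cases (b) and (c).** By Assumption 1,
$$W^\top C_e=(A^\top W)^\top S_e\Gamma^\top+(B^\top W)^\top G_e .$$
Hence

$$\mathcal LW\in\mathcal G(B^\top W)+\mathcal T,\qquad \mathcal T:=\big\{(\operatorname{skew}(Y^\top S_e\Gamma^\top))_e:Y\in\mathbb R^{d_c\times k}\big\}. \tag{8}$$

Case (b) is Lemma 6 with $m=d_s$ and $p=d_c$.

In case (c), every $W\in\mathcal K$ satisfies $\operatorname{skew}((B^\top W)^\top(G_e-G_1))=0$ for $e\ge2$. Apply Lemma 6 to these $E-1$ differences, with $m=d_s$ and $p=0$.

**Correctness of the output.** In all three cases, every $W\in\mathcal K$ has $B^\top W=0$. Equivalently, its columns lie in the row space of $\Phi^*$.

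By (2) and $S_e\succ0$, the predictor $W^*$ uniquely minimizes the pooled risk among all such $W$. The feasible set of IRM and the search space of Step IV both contain $W^*$ and consist of such $W$. So $W^*$ is the unique optimum of both. ∎

### A.2 Proof of Theorem 2

**Proof of (5).** We make Lemma 6 quantitative. Assume $d_s\ge1$, since otherwise there is nothing to prove. Put
$$\tilde d=d_s+kd_c+k^2,\qquad F=E(k-1)/2\ge(1+\epsilon)\tilde d,\qquad \beta=3\sqrt{Ekd_s}.$$
By Gaussian concentration, $\|(G_e)_e\|\le\beta$ except with probability $e^{-Ekd_s/2}\le e^{-F}$. On this event $\|\mathcal G\|_{\rm op}\le\beta$.

Let $\eta=2^{-L}$, for an integer $L$ chosen below. By (8), it suffices to rule out a unit $X$ and a $t\in\mathcal T$ with $\|\mathcal GX-t\|\le\eta$. Any such $t$ has $\|t\|\le2\beta$.

Let $s_1\ge\dots\ge s_k$ be the singular values of $X$, padded with zeros. Let $\ell_i$ be the least non-negative integer with $s_i\le2^{\ell_i}\eta$. Call $(\ell_1,\dots,\ell_k)$ the *type* of $X$, and put $\ell=\sum_i\ell_i$. There are at most $(L+1)^k$ types. Since $s_1\ge k^{-1/2}$, we have $2^L\le\sqrt k\,2^\ell$. Below, $\kappa=c_k\beta/\tau$ for a large constant $c_k$.

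*Net.* For some orthogonal $O$, the $i$-th column of $XO$ has norm at most $2^{\ell_i}\eta$. Take $\eta$-nets for $O$ (in operator norm), for these columns, and for $t$. This covers the pairs $(X,t)$ of a given type by at most
$$(3/\eta)^{k^2}\,(6\beta/\eta)^{kd_c}\prod_i(3\cdot2^{\ell_i})^{d_s}\ \le\ \kappa^{k\tilde d}\,2^{\ell\tilde d}$$
sets of diameter $O_k(\eta)$. Choose one pair of the given type from each non-empty set. If a bad pair exists, then some chosen pair has $\|\mathcal GX-t\|=O_k(\beta\eta)$.

*One point.* Fix a chosen pair. Write $XO=[s_1u_1,\dots,s_ku_k]$ by the singular value decomposition, and let $o_j$ be the columns of $O$. For $i<j$, the $(i,j)$ entry of $O^\top\operatorname{skew}(X^\top G_e)O$ is a constant plus
$$\tfrac\tau2\big(s_iu_i^\top Z_eo_j-s_ju_j^\top Z_eo_i\big).$$
These entries are independent Gaussians, with standard deviation at least $\tau s_i/2$. Each falls in a prescribed interval of length $O_k(\beta\eta)$ with probability at most $\kappa2^{-\ell_i}$. This bound is trivial when $\ell_i=0$.

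The $\ell_i$ are non-increasing, so Chebyshev's sum inequality gives $\sum_i(k-i)\ell_i\ge(k-1)\ell/2$. The probability for one point is therefore at most $\kappa^{kF}2^{-\ell F}$.

*Union bound.* We have $F-\tilde d\ge\epsilon F/2$ and $F\ge k$. Summing over points and types gives at most
$$\Big[(L+1)\,\kappa^{2k}\,\big(\sqrt k\,2^{-L}\big)^{\epsilon/2}\Big]^F .$$
This is at most $e^{-F}$ when $L=\lceil c\log_2\kappa\rceil$ and $c=c(k,\epsilon)$ is large. Since $F\ge d$ and $\eta\ge\kappa^{-c}/2$, the bound (5) follows.

**Sample complexity.** Put $\xi=1/\lambda$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_e\big(\|\widehat\Sigma_e-\Sigma_e\|^2+\|\widehat C_e-C_e\|^2\big)\le\xi^2 .$$
In particular $\|\widehat{\mathcal L}-\mathcal L\|_{\rm op}\le\xi$. Take $n$ so large that $\xi\le\min\{\sigma^2,1/(2K)\}$. Then $\widehat\Sigma\succeq I/(2K)$. Below, $O(\cdot)$ hides powers of $K$.

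Let $r(W)=\operatorname{tr}(W^\top\Sigma W)-2\operatorname{tr}(W^\top C)$. Comparing with the zero predictor shows that $\|W^*\|$ and $\|\widehat W\|$ are $O(1)$. Comparing $\widehat W$ with $W^*$ in (4), and using $\mathcal LW^*=0$, gives
$$r(\widehat W)+\lambda\|\widehat{\mathcal L}\widehat W\|^2\le r(W^*)+O(\xi).$$
So $\|\mathcal L\widehat W\|=O(\sqrt\xi)$, and (5) gives $\|B^\top\widehat W\|=O(\sqrt\xi/\sigma)$.

The matrix $W'=\widehat W-R^{-\top}[0;B^\top\widehat W]$ has $B^\top W'=0$ and lies within $O(\sqrt\xi/\sigma)$ of $\widehat W$. By (2),
$$\|W'-W^*\|^2/K\le r(W')-r(W^*)=O(\sqrt\xi/\sigma).$$
Hence $\|\widehat W-W^*\|^2=O(\sqrt\xi/\sigma)$, which is at most $\alpha^2$ for polynomial $n$. ∎

### A.3 Proof of Proposition 3

The function $p$ does not depend on $s$, so $p=\Gamma z_c$ for some $\Gamma$. Since $z_c$ is a function of $c$ and $\mathbb E_e[y\mid c]=p(c)$, we get $\mathbb E_e[z_cy^\top]=S_e\Gamma^\top$. Continuity, linear independence and full support give $S_e\succ0$. So Assumption 1 holds, and $S_e$ does not depend on the kernel.

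Mixing kernels shows that the attainable values of $G_e$ form a convex set. Suppose its interior is empty. Then for some $X\ne0$, the quantity
$$\langle X,G_e\rangle=\sum_j\mathbb E_e[y_j\,h_j(c,s)],\qquad h=X^\top z_e,$$
is the same for every kernel.

Some $h_j$ is a nonzero combination of the coordinates of $z_e$, so it depends on $s$. By continuity, there are $s_1,s_2$ and a non-empty open set $\mathcal O$ with $h_j(c,s_1)>h_j(c,s_2)$ for all $c\in\mathcal O$. Start from the kernel that always outputs $s_2$, and change its output to $s_1$ when $c\in\mathcal O$ and $y_j=1$. This strictly increases $\langle X,G_e\rangle$, a contradiction. ∎

### A.4 Proof of Theorem 4

Put $\theta=d^{-10}$ and $d'=E(k-1)/2$. Implicit constants depend only on $k$.

**Encoding the formula.** Let the formula have $n$ variables. On $\mathbb R^{n+1}$, consider the quadratic forms
$$t_i^2-t_0^2\quad(1\le i\le n),\qquad (t_0+t_i+t_j+t_l)^2\quad\text{for each clause }\{i,j,l\}.$$
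Their common zeros with $t_0=1$ are exactly the satisfying assignments, with $+1$ for true and $-1$ for false.

Identify the first $k(n+1)$ coordinates of $\mathbb R^d$ with $\mathbb R^{n+1}\otimes\mathbb R^k$. For large $d$ they are disjoint from the last $d'$ coordinates. Let $J_0,\dots,J_n\in\mathbb R^{d\times k}$ be the corresponding blocks of columns of $I_d$.

List the following symmetric matrices:

- $q\otimes e_le_l^\top$, for each form $q$ above and each standard basis vector $e_l$ of $\mathbb R^k$;
- the projection $\Pi$ onto all remaining coordinates.

The list has fewer than $E$ members. Name them $H_2,H_3,\dots$, and set $H_1$ and all unused $H_e$ to zero. Put
$$\Sigma_e^0=\frac{I+H_e/8}{n+1}\succeq\frac{I}{2(n+1)} .$$
For a satisfying assignment $t$, the matrix $J(t)=\sum_{i=0}^nt_iJ_i$ has $J(t)^\top\Sigma^0_eJ(t)=I$ for all $e$.

**The ball.** Apply Lemma 6 with two environments, $m=k-1$ and $p=0$. It gives a pair of matrices, which we may take rational, for which $\mathcal G:\mathbb R^{(k-1)\times k}\to\Lambda\times\Lambda$ is injective. The dimensions agree, so $\mathcal G$ is bijective.

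Place $E/2$ copies of this pair on disjoint groups of the last $d'$ rows, one copy for each pair of environments. This gives $G_e^0\in\mathbb R^{d\times k}$ of norm $O(1)$. On matrices $Y$ supported in the last $d'$ rows, the map $Y\mapsto(\operatorname{skew}(Y^\top G_e^0))_e$ is a bijection onto $\Lambda^E$, and its inverse has operator norm $O(1)$.

Let $\mathcal B$ be the ball of radius $\theta^2$ around $(J_0+\theta G_e^0)_e$.

**The covariances.** Fix $(C_e)_e\in\mathcal B$. Then $\|\mathcal LJ_i\|\le\theta^2$ for each $i$. On matrices supported in the last $d'$ rows, $\mathcal L$ has an inverse of operator norm $O(1/\theta)$. So we can compute matrices $Y_i$ supported there, with $\|Y_i\|=O(\theta)$ and $\mathcal L(J_i+Y_i)=0$. Define
$$T=I+\sum_{i=0}^nY_iJ_i^\top,\qquad K_{ie}=(J_i+Y_i)^\top C_e-\mathbf 1_{\{i=0\}}I .$$
Each $K_{ie}$ is symmetric and has norm $O(\theta)$. Set
$$\Sigma_e=T^{-\top}\Big[\Sigma_e^0+\sum_{i=0}^n\operatorname{sym}(J_0K_{ie}J_i^\top)\Big]T^{-1}.$$
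Then $\|\Sigma_e-\Sigma_e^0\|_{\rm op}=O(n\theta)$, so $\Sigma_e\succ0$. All steps are rational linear algebra.

**Proof of (i).** Let $t$ be a satisfying assignment, and put $W^*=TJ(t)=\sum_it_i(J_i+Y_i)$. Since $t_0=1$,
$$W^{*\top}\Sigma_eW^*=I+\sum_it_iK_{ie}=W^{*\top}C_e .$$
Also $J_0^\top W^*=I$, so $W^*$ has rank $k$ and norm at least $1$. Assumption 1 holds with $\Phi^*=W^{*\top}$ and $\Gamma=I$.

**Proof of (ii).** Let $\omega=\|W\|\ge1/d$. Subtract the equation of environment $1$ from that of environment $e$, and use $\|C_e-C_1\|=O(\theta)$. This gives
$$\|W^\top H_eW\|=O(n)\,(\theta+\theta\omega+n\theta\omega^2)=O(d^{-7}\omega^2).$$
Let $v$ be the longest column of $W$, normalized to unit length. Then $|v^\top H_ev|=O(d^{-7})$ for all $e$.

In particular $\|\Pi v\|^2=O(d^{-7})$. So for some $l\le k$, the slice $t=((J_i^\top v)_l)_{i=0}^n$ has $\|t\|^2\ge1/(2k)$. Every form $q$ is $O(d^{-7})$ at $t$. It follows that $t_0^2=\Omega(1/d)$, and then
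$$t_i/t_0=\pm1+O(d^{-6}),\qquad 1+\sum_{i\in\text{clause}}t_i/t_0=O(d^{-3})\quad\text{for each clause}.$$
For large $d$, the signs of $t_i/t_0$ therefore satisfy the formula. ∎

### A.5 Proof of Theorem 5

Implicit constants depend only on $k$ and $\epsilon$.

**The planted subspace.** The matrix $V=2\Theta W^*=\rho U_0+\sqrt{1-\rho^2}\,U$ has orthonormal columns, and $W^{*\top}W^*=W^{*\top}U_0=I/2$. By (6), $W^*$ satisfies (3) exactly when
$$aV^\top Z_e=bV^\top H_eV .$$
Equivalently, $(Z_e,H_e)$ is orthogonal to the image of the isometry
$$\iota_V(\Omega+S)=(V\Omega+aVS,\ -bVSV^\top),\qquad\Omega\text{ skew},\ S\text{ symmetric}.$$
Let $\Pi_V$ be the direct sum of $E$ copies of $\iota_V\iota_V^*$. Given $V$, the planted law of $(Z_e,H_e)_e$ is $\mathcal N(0,I-\Pi_V)$. The moments (6) are an invertible affine image of these variables, so degrees are preserved.

**Hermite expansion.** Let $h_\alpha$ be the orthonormal Hermite polynomials, so that $\mathrm{Adv}_D^2=\sum_{|\alpha|\le D}(\mathbb E_{\mathbb P}h_\alpha)^2$. Their generating function gives
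$$\sum_\alpha\mathbb E[h_\alpha\mid V]\frac{u^\alpha}{\sqrt{\alpha!}}=e^{-\langle u,\Pi_Vu\rangle/2}=\mathbb E_g\,e^{\mathrm i\langle u,\Pi_Vg\rangle},$$
where $g$ is a standard Gaussian vector. So $\mathbb E[h_\alpha\mid V]=\mathbb E_g(\mathrm i\Pi_Vg)^\alpha/\sqrt{\alpha!}$. With independent copies $V'$ and $g'$, the multinomial theorem gives
$$\mathrm{Adv}_D^2=\sum_{j\le D/2}\frac{\mathbb E\langle\Pi_Vg,\Pi_{V'}g'\rangle^{2j}}{(2j)!}=\sum_{j\le D/2}\frac{\mathbb E\|\Pi_{V'}\Pi_Vg\|^{2j}}{2^jj!}.$$

Given $V$ and $V'$, the variable $\|\Pi_{V'}\Pi_Vg\|^2$ is a non-negative combination of $\chi^2_E$ variables. The weights sum to $T:=\|\iota_V^*\iota_{V'}\|^2\le k^2$. Jensen's inequality and the bound $\mathbb E(\chi_E^2)^j\le(E+2j)^j$ give

$$\mathrm{Adv}_D^2\le\mathbb E\sum_{j\le D/2}\frac{((E+D)T/2)^j}{j!}. \tag{9}$$

**The overlap.** Put $M=V^\top V'$ and $\mu=\|U^\top U'\|$, so that $\|M\|\le\mu+\sqrt{k/d}$. We have
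$$\langle\iota_V(\Omega+S),\iota_{V'}(\Omega'+S')\rangle=\langle\Omega+aS,\,M(\Omega'+aS')\rangle+b^2\langle S,MS'M^\top\rangle .$$
Use the orthonormal basis $(e_ie_j^\top-e_je_i^\top)/\sqrt2$ of $\Lambda$. The skew–skew block of this bilinear form has squared norm
$$\sum_{i<j}\frac{(M_{ii}+M_{jj})^2}4+\frac{k-2}4\sum_{i\ne j}M_{ij}^2=\frac{(k-2)\|M\|^2+(\operatorname{tr}M)^2}4\le\frac{k-1}2\|M\|^2 .$$
This factor $(k-1)/2$ produces the threshold. The other blocks have norm $O(a\|M\|+\|M\|^2)=O(\mu^2+1/d)$. Hence

$$\sqrt T\le\sqrt{\tfrac{k-1}2}\,\big(\mu+\sqrt{k/d}\big)+O(\mu^2+1/d). \tag{10}$$

To control $\mu$, view $U$ and $U'$ as frames in $\mathbb R^{d-k}$. A standard Gaussian $(d-k)\times k$ matrix factors as $X=U'(X^\top X)^{1/2}$, with independent factors. Moreover $\mathbb E(X^\top X)^{1/2}=\nu I$ with $\nu^2/d\to1$.

Thus $\nu U^\top U'=\mathbb E[U^\top X\mid U,U']$, and $U^\top X$ is a standard Gaussian $k\times k$ matrix. Jensen's inequality gives

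$$\mathbb E\,e^{s\nu^2\mu^2/2}\le(1-s)^{-k^2/2}\qquad(0\le s<1). \tag{11}$$

**Proof of (i).** Take $c\le\epsilon/(k-1)$, so that $(E+D)(k-1)/4\le(1-\epsilon/2)d/2$. By (10), there is a constant $\delta>0$, independent of $c$, such that
$$(E+D)T/2\le(1-\epsilon/4)\,d\mu^2/2+O(1)\qquad\text{whenever }\mu\le\delta .$$
Bound the sum in (9) by the exponential series. By (11), the event $\mu\le\delta$ then contributes $O(1)$.

By (11) again, the event $\mu>\delta$ has probability $O(e^{-\delta^2d/4})$. On it we use $(E+D)T/2\le k^2d$, so the sum in (9) is at most $(ek^2/c)^{cd}$. This is at most $e^{\delta^2d/4}$ when $c$ is small. So this event also contributes $O(1)$.

**Proof of (ii).** For $k=1$, the bound (10) reads $T=O((\mu^2+1/d)^2)$. By (11), $\mathbb ET^j\le(O(j^2)/d^2)^j$. The $j$-th term of (9) is then at most $(O((E+D)D)/d^2)^j$, which is at most $2^{-j}$ when $c$ is small.

**Proof of (iii).** Under $\mathbb Q$, a solution of rank $j\ge1$ imposes $Ejk$ independent affine conditions on $(C_e)_e$. It has $j(d+k-j)<Ejk$ parameters, so almost surely there is none.

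Under $\mathbb P$, condition on $W^*$ and change basis so that $W^*=[I;0]$. Then $\Sigma_eW^*-C_e=[0;Q_e]$, and the pairs $(\Sigma_e,Q_e)$ have a joint density.

Take $W=[M;N]\notin\{0,W^*\}$ and put $\Delta=W-W^*$. Equation (3) becomes
$$W^\top\Sigma_e\Delta+N^\top Q_e=0 .$$
Let $j,t,h$ be the ranks of $W,\Delta,N$, and let $m=\min\{j,t\}\ge1$. Then $h\le m$ and $j+t\ge k$.

Varying $Q_e$ shows that each environment imposes at least $hk$ conditions. Varying $\Sigma_e$ shows that it imposes at least $jt-\binom m2\ge jt/2\ge mk/4$. Since $E\ge(d-k)/k+8$, the total codimension is at least $h(d-k)+2mk$.

Whichever of $W$ and $\Delta$ has rank $m$ is specified by its row space, a $k\times m$ upper block, and a $(d-k)\times m$ lower block of rank $h$. The number of parameters is at most
$$m(k-m)+km+h(d-k+m-h)<h(d-k)+2mk .$$
The dimension count finishes the proof. ∎
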